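# Fidelity estimation and Clifford-rate classical shadows from polylogarithmically many long-range global pulses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random Clifford measurements estimate the fidelity with any pure state from a number of copies independent of the system size, but their usual implementations control every qubit separately. We show that this control is unnecessary. Consider $n$ qubits in three periodic rows, with no ancillas and a single site-resolved readout. The only available operation is a noiseless global pulse, which applies one two-qubit gate between two rows at every site, with an arbitrary common offset. We construct a random sequence of $\mathrm{polylog}(nS/\epsilon)$ pulses that predicts any $M$ observables with $\mathrm{tr}(O^2)\le S$, in any state, to error $\epsilon$ from $\mathcal O(S\log M/\epsilon^2)$ copies, provided $n\gtrsim\log^2(nS/\epsilon)$. The classical post-processing takes exponential time in general. The estimators are biased, and they must be: unbiased estimation of all fidelities requires $\Omega(n/\log n)$ pulses.

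---

*Introduction.* Classical shadow tomography predicts many properties of a quantum state from one set of randomized measurements. With random Clifford unitaries, $\mathcal O(S\log M/\epsilon^2)$ copies suffice for any $M$ observables with $\mathrm{tr}(O^2)\le S$ [1]. This covers the fidelity with every pure state. Circuits of logarithmic or smaller depth are now known to give essentially the same performance [2,3]. These circuits choose their gates independently in different parts of the system, whereas many large quantum simulators drive all of their particles together.

Van Kirk, Cotler, Huang and Lukin [4] asked what can be learned with such limited control when no ancillas are available. They identified the exactly measurable observables with a *visible space*, computed this space for global $SU(2)$ rotations, and proposed replacing an observable by a nearby visible one to lower the variance. Global rotations alone cannot estimate all fidelities. The orthogonal states $(|01\rangle\pm \mathrm i|10\rangle)/\sqrt2$ already give identical statistics. This leaves the question of whether global control, with interactions included, can match the performance of Clifford shadows, and at what cost.

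Partial answers are known. Global dynamics can implement complete measurements if ancillas are supplied [5,6]. A fixed Hamiltonian can do so without ancillas, if it runs long enough to randomize its eigenphases, with a variance that depends on its eigenbasis [7]. Translation-invariant quenches recover certain fermionic correlators [8], and global rotations certify special families of states [9]. Individually chosen single-qubit measurements certify almost every pure state [10,11], but without feed-forward they need exponentially many copies for some targets [12]. There is also a counting obstacle. The standard unbiased shadow estimator needs $\Theta(4^n)$ measurement bases to reach the Clifford rate [13], while a short global sequence has very few parameters.

Here we show that polylogarithmically many global pulses attain the Clifford rate for every state and every observable of bounded Hilbert–Schmidt norm. The pulses couple three rows of qubits at arbitrary offsets, and each one commutes with translations. No qubit is prepared in a known state or measured before the end. To our knowledge, no such guarantee was known under translation-invariant, ancilla-free control.

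The idea is to let the unknown state break the translation symmetry. After a short random sequence, the bit string held in superposition by one row almost always singles out a site. Global pulses can then address the other two rows relative to that site. We use this to run a highly regular circuit after which almost all qubits give uniformly random outcomes, whatever the input was. Reading those qubits reveals nearly nothing, so the inner products between states survive in the few qubits that remain. A small Clifford shadow recovers them.

*Learnable properties with global pulses.* We consider $n=3N$ qubits in rows $A,B,C$, each indexed by $\mathbb Z_N$. All $n$ qubits belong to the unknown state $\rho$. Logarithms are base two.

**Definition 1.** A *pulse* is specified by two different rows, say $A$ and $B$, an offset $k\in\mathbb Z_N$, and a gate $G\in U(4)$. It applies $G$ to the pair $(A_i,B_{i+k})$ for every $i\in\mathbb Z_N$. We write $\mathscr V_T$ for the set of products of $T$ pulses.

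A uniform rotation of one row is a special case of a pulse. In an atom array, a pulse corresponds to displacing one row rigidly and applying a global gate [14]. The three rows play the role of the three species in Lloyd's globally driven architecture [15]. That architecture relies on a prepared control pattern, which is unavailable here.

Each experiment samples $V\in\mathscr V_T$, applies it to $\rho$, and reads all qubits to obtain $z\in\{0,1\}^n$. As in [4], $\mathsf{VisibleSpace}(\mathscr V_T)$ is the span of the operators $V^\dagger|z\rangle\langle z|V$. A real function $\mathcal K(V,z)$ has mean $\mathrm{tr}(\rho\widetilde O)$, where
$$
\widetilde O=\mathbb E_V\sum_z\mathcal K(V,z)\,V^\dagger|z\rangle\langle z|V. \tag{1}
$$
As an estimator for $O$, its worst-case bias is $\|O-\widetilde O\|_\infty$. Its variance, maximized over states, is denoted $\mathrm{Var}_{\max}[\mathcal K]$. We regard $V$ as labelled by the random choices that produced it.

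*Protocol for learning with global pulses.* The sequence has four stages, with independent random choices.

1. Apply a random translation-invariant phase to row $A$, then a Hadamard gate to each of its qubits. With high probability, the string in row $A$ now determines an origin.
2. Relative to this origin, apply a *flattening circuit* to rows $B$ and $C$. The string in row $B$ becomes nearly uniform, so it also determines an origin.
3. Relative to the origin of $B$, apply a flattening circuit to rows $A$ and $C$. All but $\ell$ of their qubits now have nearly uniform outcomes.
4. Relative to the same origin, apply a random Clifford unitary to those $\ell$ qubits.

The origins are used coherently, and the experimenter does not know them while the pulses run. The origin of $A$ is never learned. The origin of $B$ is computed afterwards from the readout.

Let $s$ denote the random choices of stages 1–3, and let $r\in\{0,1\}^{n-\ell}$ be the outcomes outside the last $\ell$ qubits. Stages 1–3 followed by the observation of $r$ define a linear map from $n$ qubits to $\ell$ qubits. We multiply this map by $2^{(n-\ell)/2}$ and call it $J_{s,r}$. If row $B$ fails to determine an origin, we set $J_{s,r}=0$.

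**Proposition 1.** *There is an absolute constant $c_1$ with the following property. Let $0<\eta<1$ and $L=\log(2N/\eta)$, and suppose $N\ge c_1L^2$. The four stages can be implemented with $L^{\mathcal O(1)}$ pulses and $\ell=\mathcal O(L^2)$, so that every unit vector $\psi$ satisfies*
$$
\mathbb E_{s,r}\Big|\,\|J_{s,r}\psi\|^2-1\Big|\le\eta , \tag{2}
$$
*where $r$ is uniformly distributed.*

Thus a typical $J=J_{s,r}$ is nearly an isometry on any fixed subspace of modest dimension. To predict $O$, we discard its small eigenvalues to obtain a low-rank operator $O'$. We then evaluate the $\ell$-qubit Clifford shadow on $JO'J^\dagger$, and report zero on the rare outcomes for which $J$ stretches the support of $O'$ too much.

*Number of measurements and number of pulses.* This estimator gives our main result, proved in Appendices A–D.

**Theorem 1.** *There is an absolute constant $c$ with the following property. Let $S\ge1$ and $0<\epsilon<1$, and suppose $n=3N\ge c\log^2(nS/\epsilon)$. There is an explicit distribution on $\mathscr V_T$, depending only on $n,S,\epsilon$, with*
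$$
T\le\log^c(nS/\epsilon),
$$
*such that every observable $O$ with $\mathrm{tr}(O^2)\le S$ has an estimator $\mathcal K$ satisfying*
$$
\|O-\widetilde O\|_\infty\le\epsilon/2,\qquad \mathrm{Var}_{\max}[\mathcal K]\le16\,\mathrm{tr}(O^2). \tag{3}
$$
*Consequently, for every state $\rho$, any $M$ such observables can be predicted to error $\epsilon$, with probability at least $1-\delta$, from $\mathcal O(S\log(2M/\delta)/\epsilon^2)$ measurements.*

The experiment does not depend on the observables. The next theorem, proved in Appendix E, shows that the bias in Eq. (3) cannot be removed.

**Theorem 2.** *The dimension of $\mathsf{VisibleSpace}(\mathscr V_T)$ is at most $n^{31T}2^n$. If $T<n/(31\log n)$, there are two states with identical outcome distributions for every $V\in\mathscr V_T$, and a pure state whose fidelities with them differ by at least $1/(n^{31T}+1)$.*

No protocol using $\mathscr V_T$ can distinguish these two states, even with unlimited copies, adaptive choices of $V$, and nonlinear post-processing.

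The two theorems give the bias introduced in [4] a further role. At inverse-polynomial precision, allowing bias reduces the number of pulses for fidelity estimation from $\Omega(n/\log n)$ to $\mathrm{polylog}(n)$. The visible space then has only $2^{n+\mathrm{polylog}(n)}$ of the $4^n$ dimensions of operator space, yet it passes close to every pure state in operator norm. For $T$ between a sufficiently large power of $\log n$ and $n/(31\log n)$, the best attainable worst-case error is $\exp(-T^{\Theta(1)})$.

*Applications.* Taking $S=1$, the fidelity with any pure target can be estimated from $\mathcal O(1/\epsilon^2)$ copies. Arbitrary measurements cannot improve this scaling, because the task includes estimating the bias of a coin.

The same data can be compared with a whole family of pure states. If the family has an $\epsilon$-net of size $M$ in trace distance, Theorem 1 finds a member whose fidelity with $\rho$ is within $\mathcal O(\epsilon)$ of the largest. For open-boundary matrix product states of bond dimension $\chi$, discretizing the tensors gives $\log M=\mathcal O(n\chi^2\log(n/\epsilon))$. For depth-$t$ circuits of fixed layout acting on a fixed state, discretizing the gates gives $\log M=\mathcal O(nt\log(nt/\epsilon))$. In particular, polynomially many measurements estimate how close $\rho$ is to the toric-code and trivial families studied numerically in [4].

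Finally, the long-range offsets can be traded for depth.

**Corollary 1.** *Place three qubits in each cell of a torus with pairwise coprime side lengths $N_1,\dots,N_D$. Under the assumptions of Theorem 1, its conclusions hold with $(N_1+\dots+N_D)\,\mathrm{polylog}(nS/\epsilon)$ translation-invariant pulses that act within a cell or between adjacent cells.*

*Proof.* The translation group is isomorphic to $\mathbb Z_N$. For a unit vector $e$, swapping every $(A_i,B_{i+e})$ and then every $(A_i,B_i)$ moves row $A$ by $e$ and row $B$ by $-e$. Any pulse between $A$ and $C$ can therefore be performed by moving $A$, acting within cells, and moving back. This takes $\mathcal O(N_1+\dots+N_D)$ steps. The other pairs of rows are treated in the same way. ∎

On a nearly square two-dimensional torus the depth is $\sqrt n\,\mathrm{polylog}(nS/\epsilon)$. At inverse-polynomial precision this is still far below the depth needed for tomographic completeness.

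*Discussion.* For observables of bounded Hilbert–Schmidt norm, giving up both addressing and ancillas costs only a constant factor in the number of measurements. The result is asymptotic. The exponent $c$ is large, we have not treated noise, and evaluating the estimator requires the vectors $J_{s,r}\psi$, for which we know only exponential-time methods in general. Local Pauli operators have large Hilbert–Schmidt norm and are not covered.

The main question left open is whether polylogarithmic depth suffices with nearest-neighbor pulses. It would also be interesting to reduce the number of rows, and to learn whether a generic random pulse sequence performs as well as the structured one used here.

---

# Appendix

Appendix A shows how pulses apply gates to two rows at positions computed from the third. Appendix B extracts an origin from an arbitrary state and uses it for addressing. Appendix C constructs the flattening circuit. Appendix D combines these to prove Proposition 1 and Theorem 1. Appendix E proves Theorem 2.

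Throughout Appendices A–D we fix $0<\eta<1$, put $L=\log(2N/\eta)$, and set
$$
w=\lceil4\log(152N^3/\eta)\rceil,\quad q=16w^2,\quad h=\lceil\log 2N\rceil,\quad R=\lceil2\log_{3/2}(18N/\eta)\rceil .
$$
We choose a prime $p$ with $h<p\le2h$ and set $\ell=pR$. Then $w,h,p,R=\mathcal O(L)$. We assume $N\ge\max(w,\ell)$, which follows from $N\ge c_1L^2$ for a suitable $c_1$. In particular $p\ge3$. The two error terms will be
$$
\zeta=19N^32^{-w/4}\le\eta/8,\qquad \kappa=3N(2/3)^{R/2}\le\eta/6 .
$$

## Appendix A: Gates conditioned on a row

We need to compute functions of one row without clean workspace. The method adapts the commutator constructions of Barrington and of Ben-Or and Cleve [16], including the single-qubit version [17]. Related commutators have been used for classical reversible cellular automata [18].

Identify a string $a\in\mathbb F_2^N$ with the element $\sum_ia_ix^i$ of $\mathbb F_2[x]/(x^N-1)$. Multiplication by $x^k$ is a cyclic shift. We write $\omega=\sum_{t<N}x^t$ for the all-ones string, $\wedge$ for bitwise AND, and $\neg F=F+\omega$.

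**Definition 2 (Masks).** A *polynomial formula* is a binary tree whose leaves are monomials and whose nodes are sums or products. A *mask formula* is a binary tree built from the leaves $a$ and $\omega$ by the operations $F+F'$, $F\wedge F'$, and $gF$, where $g$ is a polynomial formula. Its depth includes that of the polynomial formulas inside it. It computes a *mask* $F:\mathbb F_2^N\to\mathbb F_2^N$.

**Lemma 1.** *Let $F$ have a mask formula of depth $d$, and let $W\in SU(4)$ and $k\in\mathbb Z_N$. A sequence of $\mathcal O(4^d)$ pulses implements exactly*
$$
\sum_a|a\rangle\langle a|_A\otimes\prod_{i:\,F(a)_i=1}W_{B_i,C_{i+k}} . \tag{A1}
$$
*The same holds after any permutation of the rows.*

*Proof.* Let $a,b,c$ be the computational basis strings of the three rows.

*Step 1: polynomials.* If $g$ has a formula of depth $d$, we claim that the permutation $b\leftarrow b+gc$ takes at most $4^d$ pulses, and likewise for any ordered pair of rows. A monomial is one CNOT pulse. For a sum, concatenate the two sequences. For a product $g_1g_2$, apply
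$$
a\leftarrow a+g_2c,\quad b\leftarrow b+g_1a,\quad a\leftarrow a+g_2c,\quad b\leftarrow b+g_1a .
$$
This restores $a$ and adds $g_1g_2c$ to $b$.

*Step 2: masks.* Call a pulse sequence a *program for $F$* if its unitary is
$$
\sum_ae^{\mathrm i\varphi(a)}|a\rangle\langle a|_A\otimes X_B^{F(a)}\otimes\mathbb 1_C
$$
for some phases $\varphi(a)$. The leaves $a$ and $\omega$ have one-pulse programs. A program for a sum is a concatenation.

For $gF$, apply
$$
c\leftarrow c+F(a),\quad b\leftarrow b+gc,\quad c\leftarrow c+F(a),\quad b\leftarrow b+gc ,
$$
using Step 1 and the program for $F$ with $B$ and $C$ exchanged. This restores $c$ and adds $gF(a)$ to $b$.

For $F\wedge F'$, put $R_1=Z$ and $R_2=(Y+Z)/\sqrt2$. Both are unitarily equivalent to $X$. Conjugating the two programs by uniform rotations of row $B$ therefore implements $R_1^{F(a)}$ and $R_2^{F'(a)}$, up to phases depending on $a$. At site $i$, the product $(R_1^{F(a)_i}R_2^{F'(a)_i})^2$ equals $-\mathrm iX$ if both bits are one, and the identity otherwise. This gives a program for $F\wedge F'$.

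The program lengths are bounded by the recursion $t_d=4t_{d-1}+8$ with $t_0=1$, so they are $\mathcal O(4^d)$.

*Step 3: exact gates.* Let $U$ be a program for $F$, and let $E_\theta$ apply $e^{\mathrm i\theta Z/2}$ to all of row $B$. In $U^\dagger E_{-\theta}UE_\theta$ the phases $\varphi(a)$ cancel. The result applies $e^{\mathrm i\theta Z}$ to $B_i$ when $F(a)_i=1$ and does nothing otherwise.

Since $\det W=1$, its eigenphases can be chosen to sum to zero. Hence $W$ is unitarily equivalent to $e^{\mathrm i\theta_1Z\otimes\mathbb 1}e^{\mathrm i\theta_2\mathbb 1\otimes Z}e^{\mathrm i\theta_3Z\otimes Z}$, and each factor is unitarily equivalent to some $e^{\mathrm i\theta Z\otimes\mathbb 1}$. Perform these changes of basis by pulses of offset $k$. They cancel on the pairs where $F(a)_i=0$, which gives (A1). ∎

Taking $W=\mathrm i^\theta\mathbb 1\in SU(4)$ with $\theta\in\mathbb Z_4$, Lemma 1 also implements the diagonal gate $|a\rangle\mapsto\mathrm i^{\theta|F(a)|}|a\rangle$, where $|\cdot|$ is the Hamming weight.

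## Appendix B: Finding an origin in an unknown state

We turn row $A$ into a quantum reference frame [19] for translations. Its *window* at site $i$ is $a[i]=(a_i,\dots,a_{i+w-1})\in\mathbb F_2^w$.

We use the isolation argument of Valiant and Vazirani [20]. A *hash set* is $\mathcal H=\{u\in\mathbb F_2^w:\Gamma u=v\}$, where $t\in\{1,\dots,w+1\}$, $\Gamma\in\mathbb F_2^{t\times w}$ and $v\in\mathbb F_2^t$ are uniformly random. Given $t$, the events $u\in\mathcal H$ are pairwise independent with probability $2^{-t}$.

For a nonempty set $E\subseteq\mathbb F_2^w$, one value of $t$ has $\alpha=|E|2^{-t}\in(1/4,1/2]$. For that value, $|E\cap\mathcal H|=1$ with probability at least $\alpha(1-\alpha)\ge1/8$. One hash set therefore succeeds with probability at least $1/(16w)$, and $q$ independent hash sets satisfy
$$
\Pr\big[\,|E\cap\mathcal H_e|\ne1\text{ for all }e\le q\,\big]\le2^{-w}. \tag{B1}
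$$

The mask $\mu_{\mathcal H}(a)_i=\mathbf 1[a[i]\in\mathcal H]$ is an AND of at most $w+1$ parity checks on $w$ shifts of $a$. Its depth is $\mathcal O(\log L)$.

### B.1 Making the windows distinct

For stage 1, draw independent hash sets $\mathcal H_1,\dots,\mathcal H_q$ and uniform $\theta_1,\dots,\theta_q\in\mathbb Z_4$. Apply to row $A$ the diagonal gate $\Phi$ with entries
$$
\Phi(a)=\prod_{e=1}^q\mathrm i^{\,\theta_e|\mu_{\mathcal H_e}(a)|},
$$
followed by Hadamard gates. By Lemma 1 this takes $L^{\mathcal O(1)}$ pulses.

**Lemma 2.** *For any input state, a measurement of row $A$ after stage 1 finds two equal windows with probability at most $2N^32^{-w/4}$. The probability includes the random choices of stage 1.*

*Proof.* Fix $i\ne j$. Extend each $\tau\in\mathbb F_2^w$ by zeros to a string on $\mathbb Z_N$, and put $f_\tau=(x^i+x^j)\tau$. The projector onto the event $a[i]=a[j]$ is
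$$
\prod_{t<w}\frac{\mathbb 1+Z_{i+t}Z_{j+t}}2=2^{-w}\sum_\tau Z^{f_\tau}.
$$
The probability of this event is thus at most the norm of $\Pi=2^{-w}\sum_\tau\mathbb E[\Phi^\dagger X^{f_\tau}\Phi]$. The norm of a Hermitian matrix is at most its largest absolute column sum, so
$$
\|\Pi\|_\infty\le\max_a\,2^{-w}\sum_\tau\Big|\mathbb E\big[\Phi(a+f_\tau)\overline{\Phi(a)}\big]\Big| . \tag{B2}
$$

Fix $a$ and $\tau$, and write $a'=a+f_\tau$. Let $\nu(u)\in\mathbb Z_4$ be the number of windows of $a'$ equal to $u$, minus the corresponding number for $a$. Then
$$
\Phi(a')\overline{\Phi(a)}=\prod_e\mathrm i^{\,\theta_e\sum_{u\in\mathcal H_e}\nu(u)} .
$$
If some $\mathcal H_e$ meets the support of $\nu$ in exactly one point, the average over $\theta_e$ vanishes. By (B1), each summand in (B2) with $\nu\ne0$ is at most $2^{-w}$.

It remains to count the $\tau$ for which $\nu=0$. In that case the window $a'[i]$ either occurs in $a$, or occurs at least four times in $a'$. So for some $k$, one of the following holds:

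(i) $a'[i]=a[k]$;

(ii) $a'[i]=a'[k]$ and $k\notin\{i,j\}$.

For fixed $k$, each is a system of $w$ affine equations in $\tau$, indexed by $0\le t<w$. Their linear parts are
$$
\text{(i)}\ \ \tau_t+\tau_{t+i-j},\qquad\text{(ii)}\ \ \tau_t+\tau_{t+i-j}+\tau_{t+k-i}+\tau_{t+k-j}.
$$
All the displayed shifts are nonzero modulo $N$. Both coefficient matrices therefore have unit diagonal and at most four nonzero entries per column. Any set of columns spanning the column space must together cover all $w$ rows, so the rank is at least $w/4$.

Each of these at most $2N$ systems is thus satisfied by at most a fraction $2^{-w/4}$ of the $\tau$. It follows that $\|\Pi\|_\infty\le2^{-w}+2N2^{-w/4}\le3N2^{-w/4}$. Summing over the fewer than $N^2/2$ pairs $\{i,j\}$ proves the lemma. ∎

Applying Lemma 2 to the maximally mixed state gives the same bound for a uniformly random string.

### B.2 Marking a single site

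Let $g_\beta$ be the sum of $x^t$ over those $0\le t<N$ whose $\beta$th binary digit is one. The range $0\le t<N$ is a disjoint union of at most $h$ dyadic intervals. Hence $\omega$ and each $g_\beta$ are sums of at most $h$ polynomials of the form $x^{t_0}\prod_{\gamma\in I}(1+x^{2^\gamma})$ with $|I|\le h$. They have polynomial formulas of depth $\mathcal O(\log L)$.

Every bit of $\omega F$ is the parity of $F$. The $i$th bit of $(\omega+1)F$ is the parity of $F$ on the sites other than $i$.

**Lemma 3.** *There is a random mask $\mu$ of depth $\mathcal O(\log L)$ such that, for every $a$ with distinct windows, $|\mu(a)|=1$ except with probability $(qN+1)2^{-w}$.*

*Proof.* Draw $2q$ new hash sets, with masks $\mu_1,\dots,\mu_q$ and $\mu'_1,\dots,\mu'_q$. Define
$$
\hat\mu_e=\mu_e\wedge\bigwedge_{e'\le q}\neg\big((\omega+1)(\mu_e\wedge\mu'_{e'})\big),\qquad
\mu=\sum_{e\le q}\Big(\hat\mu_e\wedge\bigwedge_{e'<e}\neg(\omega\hat\mu_{e'})\Big).
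$$
Using balanced trees for the sums and conjunctions, the depth is $\mathcal O(\log L)$.

If $|\mu_e(a)|\le1$, then $\hat\mu_e(a)=\mu_e(a)$. Suppose instead that $|\mu_e(a)|\ge2$ and that $i$ lies in its support. Apply (B1) to the windows at the other sites of the support, which are distinct. Except with probability $2^{-w}$, some $\mu'_{e'}$ selects exactly one of these sites, and then $\hat\mu_e(a)_i=0$.

By a union bound over $e$ and $i$, except with probability $qN2^{-w}$, every $\hat\mu_e(a)$ equals $\mu_e(a)$ when the latter has weight one and vanishes otherwise. By (B1) again, some $\mu_e(a)$ has weight one except with probability $2^{-w}$. On these events, $\mu(a)$ is the first such $\mu_e(a)$. ∎

We call $a$ *anchored* if $\mu(a)$ has weight one, and then define its *origin* $o(a)$ by $\mu(a)=x^{o(a)}$. Since $w\le N$, Lemmas 2 and 3 give
$$
\Pr[a\text{ is not anchored}]\le2N^32^{-w/4}+17N^32^{-w}\le\zeta . \tag{B3}
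$$
This holds both for the string produced by stage 1 and for a uniformly random string.

### B.3 Addressing relative to the origin

For anchored $a$ and $0\le t<N$, give $B_{o(a)+t}$ the label $t$ and $C_{o(a)+t}$ the label $N+t$.

**Definition 3 (Layers).** A *layer* consists of two disjoint intervals of labels $\{u+j\}$ and $\{v+j\}$ with $0\le j<m$, a gate $W\in U(4)$, and a Boolean formula $f$ of depth $\mathcal O(\log L)$ in the binary digits of $j$. It applies $W$ to $(u+j,v+j)$ for every $j$ with $f(j)=1$.

We use the standard facts that comparison of $\mathcal O(h)$-bit integers, addition of $\mathcal O(h)$ such integers, and arbitrary functions of $\mathcal O(\log h)$ bits have fan-in-two formulas of depth $\mathcal O(\log h)$ [21].

**Lemma 4.** *For every choice of $\mu$ and every layer, $L^{\mathcal O(1)}$ pulses implement a unitary $\sum_a|a\rangle\langle a|\otimes U_a$ in which $U_a$ equals the layer, up to a phase, for every anchored $a$.*

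*Proof.* For anchored $a$, the $i$th bit of $g_\beta\mu(a)$ is the $\beta$th digit of the coordinate $t=(i-o(a))\bmod N$. Any formula of depth $\mathcal O(\log L)$ in the digits of $t$ therefore defines a mask of depth $\mathcal O(\log L)$.

Split the range of $j$ into at most three intervals, so that on each of them $u+j$ stays in one row and $v+j$ stays in one row. On one such piece, the coordinate of qubit $u+j$ differs from $j$ by a known constant. The condition that $j$ lies in the piece and $f(j)=1$ is then a mask of depth $\mathcal O(\log L)$. The offset between the two qubits is independent of $j$ and $a$.

If the qubits are in different rows, apply Lemma 1. If they are in the same row, use Lemma 1 three times: swap each selected first qubit with the qubit at the same site in the other row, apply $W$, and swap back. Rescaling the gates to have determinant one changes only the phase of $U_a$. Every operation used has the form (A1), so the product is block diagonal in $a$, whether or not $a$ is anchored. ∎

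## Appendix C: A flattening circuit with few layers

A family of unitaries that makes most output bits nearly uniform for every input is called a *metric uncertainty relation*. Fawzi, Hayden and Sen [22] constructed such families from classical extractors, building on Indyk [23]. We need one that works without ancillas and consists of polylogarithmically many layers in the sense of Definition 3. We keep their strategy of extracting a fraction of the qubits at a time, but use a different extraction step.

### C.1 One round

Suppose the *active* qubits form an interval of $v\ge\ell+1$ labels, and let $m=\lfloor v/(\ell+1)\rfloor$. Divide the first $m(\ell+1)$ of them into $\ell+1$ consecutive intervals of length $m$. The first is the *target* interval. Name the others by pairs $(e,t)\in\{1,\dots,R\}\times\mathbb F_p$. *Column* $j$ consists of the $j$th qubit of every interval. We identify $j$ with its binary expansion in $\{0,1\}^h\subset\mathbb F_p^h$.

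The seed $\xi$ of the round consists of independent uniformly random affine functions $\sigma_1,\dots,\sigma_R:\mathbb F_p^h\to\mathbb F_p$ and Pauli letters $\beta_1,\dots,\beta_R\in\{X,Y,Z\}$. For each $(e,t)$, and each column $j$ with $\sigma_e(j)=t$, apply
$$
\tfrac12(\mathbb 1+\beta_e)\otimes\mathbb 1+\tfrac12(\mathbb 1-\beta_e)\otimes X
$$
to the qubit in interval $(e,t)$ and the target qubit of that column. The test $\sigma_e(j)=t$ adds $h+1$ integers smaller than $p$ and examines the $\mathcal O(\log h)$-bit result. The round therefore consists of $\ell$ layers.

Measuring the target of column $j$ after the round is equivalent to measuring, before the round,
$$
P_j(\xi)=Z_{\text{target},\,j}\prod_{e=1}^R(\beta_e)_{(e,\sigma_e(j)),\,j}. \tag{C1}
$$

All columns share one short seed. Since they may be entangled, the outcomes of some columns could in principle predict that of another. The affine functions prevent this. They let us vary the seed so that one chosen column is measured in many incompatible ways, while the measurements of all other columns stay compatible. The device is similar in spirit to the matching vectors used in locally decodable codes [24].

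**Lemma 5.** *For any state of the active qubits that is independent of $\xi$, the distribution $\pi_\xi$ of the $m$ target outcomes satisfies*
$$
\mathbb E_\xi\|\pi_\xi-\mathrm{unif}\|_1\le m\sqrt2\,(2/3)^{R/2}.
$$

*Proof.* Let $y_j=\pm1$ be the outcome of $P_j(\xi)$. Replacing the outcomes by uniform signs one at a time gives
$$
\|\pi_\xi-\mathrm{unif}\|_1\le\sum_{k<m}\gamma_k(\xi),\qquad\gamma_k(\xi)=\mathbb E\big|\mathbb E[y_k\mid y_0,\dots,y_{k-1}]\big| .
$$

Fix $k$, and let $d_k(j)$ be the Hamming distance between the binary expansions of $j$ and $k$. It is an affine function of the digits of $j$:
$$
d_k(j)=\sum_{i<h}\big(k_i+(1-2k_i)j_i\big).
$$
Since $p>h$, the only column at which it vanishes modulo $p$ is $j=k$.

Identify $\{X,Y,Z\}$ with $\mathbb Z_3$. For $\lambda\in\{0,1,2\}^R$, define the seed $\xi^\lambda$ by
$$
\sigma_e\mapsto\sigma_e+\lambda_ed_k\pmod p,\qquad\beta_e\mapsto\beta_e+\lambda_e\pmod 3 .
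$$
For each $\lambda$ this is a bijection of the seeds. Hence $\mathbb E_\xi\gamma_k(\xi)=\mathbb E_\xi\mathbb E_\lambda\gamma_k(\xi^\lambda)$ for uniform $\lambda$.

Now fix $\xi$, and consider the following reference measurement on the columns $j\ne k$. Measure the target in the $Z$ basis. For each $e$ and each $t\in\{0,1,2\}$, measure the qubit in interval $(e,\sigma_e(j)+t\,d_k(j))$ in the basis $\beta_e+t$. These qubits are distinct, because $d_k(j)\ne0$ in $\mathbb F_p$ and $p\ge3$. Let $u$ be the full outcome. For every $\lambda$ and $j\ne k$, the operator $P_j(\xi^\lambda)$ is a product of the measured operators, so its outcome is a function of $u$.

In column $k$ we have $d_k(k)=0$. The operators $P_k(\xi^\lambda)$ are therefore $3^R$ distinct Pauli strings on the same $R+1$ qubits. Let $\tau_u$ be the state of these qubits conditioned on $u$. Neither $\tau_u$ nor the distribution of $u$ depends on $\lambda$. Conditional Jensen's inequality gives
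$$
\gamma_k(\xi^\lambda)\le\mathbb E_u\big|\mathrm{tr}\big(\tau_uP_k(\xi^\lambda)\big)\big| .
$$
Summing over all Pauli strings on $R+1$ qubits, $\sum_P\mathrm{tr}(\tau_uP)^2=2^{R+1}\mathrm{tr}(\tau_u^2)\le2^{R+1}$. By the Cauchy–Schwarz inequality,
$$
\mathbb E_\lambda\gamma_k(\xi^\lambda)\le\sqrt{2^{R+1}/3^R}.
$$
Averaging over $\xi$ and summing over $k$ completes the proof. ∎

### C.2 Iterating the rounds

Start with all $2N$ labels active. Run one round with a fresh seed, remove its target interval from the active set, and repeat while more than $\ell$ qubits are active. This is the flattening circuit.

**Lemma 6.** *The flattening circuit has $\mathcal O(\ell^2\log N)$ layers and ends with exactly the last $\ell$ labels active. For any input state, the distribution of the first $2N-\ell$ output bits has expected $\ell_1$ distance at most $\kappa$ from uniform.*

*Proof.* A round removes at least $v/(2\ell+2)$ qubits, so there are $\mathcal O(\ell\log N)$ rounds. It leaves at least $v\ell/(\ell+1)\ge\ell$ qubits, so the process stops at exactly $\ell$.

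Removed qubits are not used again, and may be regarded as measured immediately. Conditioned on the earlier seeds and outcomes, the active state is independent of the next seed, so Lemma 5 applies. By the triangle inequality the errors of the rounds add. The values of $m$ sum to less than $2N$, so the total is at most $2\sqrt2N(2/3)^{R/2}\le\kappa$. ∎

## Appendix D: Guarantees for the learning protocol

### D.1 Proof of Proposition 1

Stage 1 is defined in Appendix B.1. Stage 2 draws a marker $\mu$ and implements a flattening circuit by Lemma 4. Stage 3 does the same with new random choices and with rows $A$ and $B$ exchanged.

Stage 4 keeps the marker of stage 3 and applies a uniformly random Clifford unitary to the last $\ell$ labels. Such a unitary is a product of $\mathcal O(\ell^2)$ two-qubit gates [26], each of which is a layer with $m=1$. The total number of pulses is $L^{\mathcal O(1)}$.

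Fix an input $\psi$, and let $\pi(b)$ be the distribution of row $B$ after stage 2. That stage is block diagonal in $a$. So $\pi$ is a mixture, with the weights that $a$ has after stage 1, of the distributions conditioned on $a$.

For anchored $a$, row $B$ carries the labels $0,\dots,N-1$ in a cyclically shifted order. These are among the first $2N-\ell$ labels, since $\ell\le N$. The state of $B,C$ conditioned on $a$ is independent of the seed of the flattening circuit. Lemma 6 and (B3) therefore give
$$
\mathbb E\|\pi-\mathrm{unif}\|_1\le\kappa+2\zeta . \tag{D1}
$$

Stages 3 and 4 are block diagonal in $b$, so they do not change $\pi$. Write $r=(b,y)$, where $y$ lists the first $2N-\ell$ bits of rows $A,C$ in the labelling defined by $o(b)$. For unanchored $b$, use any fixed labelling. Let $\pi(y|b)$ be the conditional distribution of $y$ after stage 3. By the definition of $J_{s,r}$,
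$$
\|J_{s,r}\psi\|^2=2^{n-\ell}\,\pi(b)\,\pi(y|b)\,\mathbf 1[b\text{ anchored}].
$$
The triangle inequality gives
$$
\mathbb E_r\big|\|J_{s,r}\psi\|^2-1\big|\le\sum_{b\text{ anchored}}\pi(b)\,\|\pi(\cdot|b)-\mathrm{unif}\|_1+\sum_{b\text{ not anchored}}\pi(b)+\|\pi-\mathrm{unif}\|_1 .
$$

Now average over $s$. The first term is at most $\kappa$ by Lemma 6. The second is at most $\zeta+\frac12\mathbb E\|\pi-\mathrm{unif}\|_1$, by (B3) for a uniform string. With (D1), the total is at most $\frac52\kappa+4\zeta\le\eta$. ∎

### D.2 Proof of Theorem 1

The preservation of overlaps by a measurement that reveals nothing underlies quantum identification [22,25]. Shadows of conditional states are used for certification in [10,11]. Here we add a truncation that turns the first-moment bound (2) into bounds on both bias and variance.

We use the following result of [1]. Apply a uniformly random Clifford unitary $U$ to an $\ell$-qubit state $\tau$, measure to obtain $v$, and set $\hat\tau=(2^\ell+1)U^\dagger|v\rangle\langle v|U-\mathbb 1$. For every Hermitian $H$,
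$$
\mathbb E\,\mathrm{tr}(H\hat\tau)=\mathrm{tr}(H\tau),\qquad\mathrm{Var}[\mathrm{tr}(H\hat\tau)]\le3\,\mathrm{tr}(H^2). \tag{D2}
$$
In particular, the second moment is at most $4\,\mathrm{tr}(H^2)$.

*The estimator.* Apply Proposition 1 with
$$
\eta=\frac{\epsilon}{40\sqrt S}\Big(\frac{\epsilon^2}{17S}\Big)^2 .
$$
Then $L=\mathcal O(\log(nS/\epsilon))$. For large enough $c$, the hypothesis of the proposition and the stated bound on $T$ both hold.

Let $P$ project onto the eigenvectors of $O$ whose eigenvalues exceed $\epsilon/4$ in absolute value, and put $O'=POP$. Then $\|O-O'\|_\infty\le\epsilon/4$ and $\mathrm{rank}\,P\le16S/\epsilon^2$. From the readout, form $J=J_{s,r}$ and the snapshot $\hat\tau$ of the last $\ell$ qubits. Define
$$
\mathcal K=\mathbf 1\big[\|JP\|_\infty^2\le2\big]\;\mathrm{tr}\big(JO'J^\dagger\hat\tau\big). \tag{D3}
$$
For unanchored $b$ this is zero. For anchored $b$, stage 4 commutes with reading $r$, and its Clifford unitary is independent of $(s,r)$. Hence (D2) applies conditionally on $(s,r)$.

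*Variance.* When the indicator in (D3) is one, the Hilbert–Schmidt norm satisfies $\|JO'J^\dagger\|_2\le\|JP\|_\infty^2\|O\|_2\le2\|O\|_2$. So $\mathbb E[\mathcal K^2]\le16\,\mathrm{tr}(O^2)$ for every input state.

*Bias.* It suffices to consider a pure input $\phi$. Given $s$, an outcome $r$ with anchored $b$ has probability $2^{-(n-\ell)}\|J\phi\|^2$, and leaves the state $J\phi/\|J\phi\|$. Writing $G=J^\dagger J$, Eq. (D2) gives
$$
\langle\phi|\widetilde O|\phi\rangle=\mathbb E_{s,r}\,Y,\qquad Y=\mathbf 1\big[\|JP\|_\infty^2\le2\big]\,\langle\phi|GO'G|\phi\rangle ,
$$
where $r$ is now uniform.

Let $Q$ project onto the span of $\phi$ and the range of $P$, so that $\mathrm{rank}\,Q\le17S/\epsilon^2$. Put $\Delta=\|Q(G-\mathbb 1)Q\|_\infty$. For orthonormal $u,u'$, polarization gives
$$
\langle u|(G-\mathbb 1)|u'\rangle=\frac14\sum_{t=0}^3\mathrm i^{-t}\,\langle u+\mathrm i^tu'|(G-\mathbb 1)|u+\mathrm i^tu'\rangle .
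$$
By Eq. (2), every matrix entry of $G-\mathbb 1$ in a fixed orthonormal basis of the range of $Q$ has expected modulus at most $2\eta$. Summing over the entries,
$$
\mathbb E\Delta\le2\eta\,(17S/\epsilon^2)^2=\frac{\epsilon}{20\sqrt S}. \tag{D4}
$$

We claim that, for every $(s,r)$,
$$
\big|Y-\langle\phi|O'|\phi\rangle\big|\le5\|O\|_\infty\Delta . \tag{D5}
$$
If $\Delta\le1$, then $\|JP\|_\infty^2=\|PGP\|_\infty\le2$, so the indicator is one. Also $\|PG\phi-P\phi\|\le\Delta$. The left side of (D5) is then at most $\|O\|_\infty(2\Delta+\Delta^2)\le3\|O\|_\infty\Delta$.

If $\Delta>1$, then either the indicator is zero, or
$$
\|PG\phi\|^2\le\|JP\|_\infty^2\|J\phi\|^2\le2(1+\Delta)\le4\Delta .
$$
In both cases the left side of (D5) is at most $\|O\|_\infty(4\Delta+1)\le5\|O\|_\infty\Delta$. This proves the claim.

Since $\|O\|_\infty\le\sqrt S$, Eqs. (D4) and (D5) give $\|\widetilde O-O'\|_\infty\le\epsilon/4$. Hence $\|\widetilde O-O\|_\infty\le\epsilon/2$, which establishes Eq. (3).

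*Many observables.* By Chebyshev's inequality, the mean of $\lceil256S/\epsilon^2\rceil$ independent values of $\mathcal K$ is within $\epsilon/2$ of $\mathrm{tr}(\rho\widetilde O)$ with probability at least $3/4$. The median of $\mathcal O(\log(2M/\delta))$ such means fails with probability at most $\delta/M$. A union bound over the $M$ observables completes the proof. ∎

## Appendix E: The visible space of short pulse sequences

*Proof of Theorem 2.* A pulse has $3N=n$ choices for its unordered pair of rows and its offset. Fix these choices for all $T$ pulses, and fix $z$. The operator $V^\dagger|z\rangle\langle z|V$ is then a polynomial, with operator coefficients, in the entries of the gates $G_1,\dots,G_T$ and their complex conjugates. It is homogeneous of degree $N$ in the $16$ entries of each $G_t$, and likewise in their conjugates. The number of monomials is at most
$$
\binom{N+15}{15}^{2T}\le(N+1)^{30T}\le n^{30T}.
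$$
All values of the polynomial lie in the span of its coefficients. Summing over the $n^T$ discrete choices and the $2^n$ outcomes bounds the dimension of the visible space by $Kd$, where $K=n^{31T}$ and $d=2^n$.

Suppose $T<n/(31\log n)$, so that $K+1\le d$. The invisible space consists of the matrices $H$ with $\langle z|VHV^\dagger|z\rangle=0$ for all $V\in\mathscr V_T$ and all $z$. It is cut out by at most $Kd$ complex linear equations.

The $d\times d$ matrices of rank at most $K+1$ form a complex algebraic cone of dimension $(K+1)(2d-K-1)>Kd$. Intersecting such a cone with a linear hyperplane lowers its dimension by at most one. There is therefore a nonzero invisible matrix of rank at most $K+1$.

The invisible space is closed under adjoints. Taking the Hermitian or anti-Hermitian part of this matrix yields a nonzero invisible Hermitian matrix $H$ of rank at most $2(K+1)$. Summing the defining equations over $z$ shows that $\mathrm{tr}\,H=0$. Thus $H$ is proportional to $\rho-\sigma$ for two states with orthogonal supports, and these states have the same outcome distribution for every $V\in\mathscr V_T$.

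One of the two states has rank at most $K+1$, so it has an eigenvector $\psi$ with eigenvalue at least $1/(K+1)$. The other state has fidelity zero with $\psi$. ∎
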